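\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\W}{\mathcal{W}_1}
\newcommand{\Cyl}{\mathcal{C}}
\newcommand{\PS}{\mathrm{PS}}
\newcommand{\PR}{\mathrm{PR}}
\newcommand{\Reg}{\mathrm{Reg}^{\mathrm{PS}}_T}
\newcommand{\MM}{\mathrm{MeanMed}}
\newcommand{\med}{\mathrm{med}}

\title{Beating the Path Length in Partially Performative Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In partially performative prediction, the data are a mixture of a fixed response to the deployed model and an exogenous component that drifts. Lee and Zrnic showed that the stability regret of repeated retraining is at most linear in the path length of the stable points, and asked whether this can be improved. We determine the dimension-free minimax regret, up to constant factors, for learners that observe each induced distribution. Let $T$ be the horizon, $V$ the total drift, and $\alpha$ the weight of the exogenous component. For deterministic algorithms the answer is $\Theta(1+V)$, so retraining is optimal among them. For randomized algorithms it is
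\[
\Theta\bigl(1+\min\{V,\ \alpha^2T+\alpha\sqrt T+\alpha^{1/3}V^{2/3}\}\bigr).
\]
The improvement comes from an algorithm that reconstructs and deploys the stable point of a random past round. When the exogenous weight decays as $t^{-b}$ with $2/3<b<1$, this algorithm has bounded regret, while every deterministic algorithm has worst-case regret $\Omega(T^{1-b})$.
\end{abstract}

\section{Introduction}

A deployed model faces two kinds of change. The population reacts to the model, as formalized by performative prediction \cite{perdomo}, and it also moves for unrelated reasons. Lee and Zrnic \cite{LZ} combine the two in \emph{partially performative prediction}. Deploying $\theta$ in round $t$ induces the distribution
\begin{equation}\label{eq:model}
\D_t(\theta)=(1-\alpha_t)\D(\theta)+\alpha_tP_t,
\end{equation}
where $\D$ is a fixed distribution map and $P_t$ is exogenous. Each round has its own stable point $\theta_t^\PS$. The \emph{stability regret} is the cumulative loss of the learner minus that of this sequence.

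The first main result of \cite{LZ} is that repeated risk minimization (RRM) has stability regret $O(1+\sum_t\|\theta_t^\PS-\theta_{t+1}^\PS\|)$. If $\alpha_t\le t^{-b}$ with $b<1$, this path-length bound is $O(T^{1-b})$. Lee and Zrnic observe slower growth in their experiments, and leave open whether there is a better dependence on the path length or a matching lower bound \cite[Section~7 and Appendix~G.1]{LZ}.

Their proof bounds the regret by the distance to the current stable point. That route cannot give more, since every algorithm misses an unpredictable jump. However, it does not use the fact that $\D$ is the same in all rounds. When $\alpha_t$ is small, the cumulative loss depends mostly on \emph{which} models are deployed and only weakly on \emph{when}. A learner could therefore deploy the stable points late and in any order. The obstacle is that it never observes them. The stable point of a past round depends on how the population would have responded to other models, and later attempts to measure this response are confounded by the drift. We determine how much this obstacle costs.

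\subsection{Our contributions}

Suppose that $\alpha_t\le\alpha$ and that the total Wasserstein drift of the maps $\D_t$ is at most $V$. The path length is then $O(V)$, and the drift is always $O(\alpha T)$. Like RRM, the learner observes the whole distribution $\D_t(\theta_t)$ after each deployment.

\begin{theorem}[Informal]
For $V\le\alpha T$, every deterministic algorithm has worst-case stability regret $\Omega(1+V)$, even for the squared loss in one dimension.
\end{theorem}

Thus the bound for RRM is tight, and no deterministic use of the history improves it. Our main result is that randomization does improve it, and it identifies by how much.

\begin{theorem}[Informal]
For $V\le\alpha T$, the dimension-free minimax stability regret of randomized algorithms is
\[
\Theta\bigl(1+\min\{V,\ \alpha^2T+\alpha\sqrt T+\alpha^{1/3}V^{2/3}\}\bigr).
\]
The upper bound holds in every dimension and needs one gradient per round. The lower bound holds for the squared loss in dimension $O(\log T)$.
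\end{theorem}

In particular, retraining is minimax optimal exactly when $V=O(1+\alpha\sqrt T+\alpha^2T)$. For decaying weights $\alpha_t\le t^{-b}$ and arbitrary $P_t$, the minimax rates are as follows.

\begin{center}
\begin{tabular}{lccc}
\toprule
 & $0<b\le 1/3$ & $1/3\le b<2/3$ & $2/3<b<1$\\
\midrule
deterministic (attained by RRM \cite{LZ}) & $T^{1-b}$ & $T^{1-b}$ & $T^{1-b}$\\
randomized & $T^{1-2b}$ & $T^{2/3-b}$ & $1$\\
\bottomrule
\end{tabular}
\end{center}

The upper bounds need no convexity or differentiability of the performative risk. Our algorithm also does not learn the Lipschitz map $\D$, which is how it avoids any dependence on the dimension.

\subsection{Related work}

The closest work is \cite{LZ}, whose model and regret we adopt. To our knowledge, its path-length bounds are the best previous guarantees for this problem. Earlier, Wood et al.\ \cite{wood} and Cutler et al.\ \cite{cutler} bounded the distance to time-varying stable points. Khodadadian \cite{khod} gives matching bounds on the squared error of tracking affine fixed points under noise, and Hardt \cite{hardt} analyzes retraining under time-varying effects. Without performativity, dynamic regret under a variation or path-length budget is classical \cite{besbes,yang}. There the comparator minimizes the current loss, so the regret of each round is nonnegative. Stable points need not minimize the risk. Our algorithm relies on the resulting cancellation between rounds, and our lower bounds have to control it.

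In stationary environments, Khorsandi et al.\ \cite{khorsandi} prove lower bounds on the convergence of RRM and of methods that reuse past distributions. Farina and Perdomo \cite{FP1,FP2} use randomization to obtain stable \emph{mixtures} of models, and \cite{FP1} also covers time-varying environments. Their benchmark is a fixed model evaluated on the data that the learner induces, whereas here each comparator is evaluated on its own induced data.

We borrow several tools. Randomizing actions to remove an adversarial baseline is the idea behind action centering \cite{greenewald}, semiparametric bandits \cite{KWS} and switchback experiments \cite{bojinov}. Krishnamurthy et al.\ \cite{KWS} also show that a baseline can erase the feedback of a deterministic learner, a device we use in Section~\ref{sec:det}. Our gradient estimate has the form of the SVRG control variate \cite{svrg}, and we aggregate it with a mean of medians \cite{zhong}. The randomized lower bounds use hidden wells, as in Lipschitz bandits \cite{KSU}, revealed one at a time, as in oracle lower bounds \cite{nem}.

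\section{Preliminaries}\label{sec:prelim}

The learner knows a compact convex set $\Theta\subset\R^d$ of diameter $D_\Theta$ and a loss $\ell(z,\theta)$. We write $\Pi_\Theta$ for the Euclidean projection. An \emph{environment} consists of $\D$ and $(\alpha_t,P_t)_{t\le T}$, all fixed before the interaction. In round $t$ the learner deploys $\theta_t\in\Theta$ and then observes $\D_t(\theta_t)$. We assume the following throughout.
\begin{enumerate}
\item[(A1)] The loss is $\mu$-strongly convex in $\theta$. Its gradient $\nabla_\theta\ell$ is $\beta_\theta$-Lipschitz in $\theta$ and $\beta_z$-Lipschitz in $z$. The loss itself is $L_\theta$-Lipschitz in $\theta$ and $L_z$-Lipschitz in $z$.
\item[(A2)] The map $\D$ is $\epsilon$-sensitive, that is, $\W(\D(\theta),\D(\theta'))\le\epsilon\|\theta-\theta'\|$, and $\epsilon\beta_z<\mu$.
\item[(A3)] $\W(\D(\theta),P_t)\le C$ for all $\theta$ and $t$.
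\end{enumerate}
These are the conditions of \cite[Theorem~4.1]{LZ} when $\alpha_t$ may be arbitrarily small, with the Lipschitz condition of \cite[Lemma~A.5]{LZ} and a uniform version of the bound in \cite[Proposition~3.4]{LZ}. Asymptotic notation hides only $D_\Theta$ and the constants in (A1)--(A3).

Define
\[
\PR_t(\theta)=\E_{Z\sim\D_t(\theta)}[\ell(Z,\theta)],\qquad
F_t(\theta)=\E_{Z\sim\D_t(\theta)}[\nabla_\theta\ell(Z,\theta)].
\]
The stable point $\theta_t^\PS$ is the unique model that minimizes $\theta\mapsto\E_{Z\sim\D_t(\theta_t^\PS)}[\ell(Z,\theta)]$ over $\Theta$. We write $\PR$, $F$ and $\theta^\circ$ for the same three objects with $\D$ in place of $\D_t$. The stability regret of an algorithm $\mathcal A$ is
\[
\Reg(\mathcal A)=\sum_{t=1}^T\bigl(\E[\PR_t(\theta_t)]-\PR_t(\theta_t^\PS)\bigr).
\]
We measure change by
\[
\Delta_t^\PS=\|\theta_t^\PS-\theta_{t+1}^\PS\|
\qquad\text{and}\qquad
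\Delta_t^\D=\sup_{\theta}\W\bigl(\D_t(\theta),\D_{t+1}(\theta)\bigr).
\]
An \emph{$(\alpha,V)$-environment} is one with $\alpha_t\le\alpha$ for all $t$ and $\sum_{t<T}\Delta_t^\D\le V$, where $\alpha\in(0,1]$. By (A3), the first condition already implies the second with $V=2C\alpha T$.

Theorems~3.2 and~4.1 of \cite{LZ} state that RRM and repeated gradient descent both have stability regret $O(\|\theta_1-\theta_1^\PS\|+\sum_{t<T}\Delta_t^\PS)$. Since $\Delta_t^\PS=O(\Delta_t^\D)$ by Lemma~\ref{lem:reg}, this is $O(1+V)$.

All of our lower bounds use the \emph{squared-loss problem}. Here $\Theta$ and the data space are the unit ball of $\R^d$, and $\ell(z,\theta)=\frac12\|\theta-z\|^2$. Then (A1) and (A3) hold with $\mu=\beta_\theta=\beta_z=1$ and $L_\theta=L_z=C=2$. The sensitivity $\epsilon\in(0,1)$ is an arbitrary fixed number.

\section{Deterministic algorithms under partial performativity}\label{sec:det}

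We first show that the guarantees of \cite{LZ} are optimal among deterministic algorithms, for every value of $\alpha$ and $V$.

\begin{theorem}\label{thm:det}
Consider the squared-loss problem in any dimension $d\ge1$. Let $0<\alpha\le1/2$ and $0\le V\le\alpha T$. For every deterministic algorithm $\mathcal A$ there is an $(\alpha,V)$-environment in which $\Reg(\mathcal A)=\Omega(1+V)$.
\end{theorem}

The proof is in Appendix~\ref{app:det}. Within distance about $\alpha$ of $\theta^\circ$, the exogenous component is strong enough to cancel the performative response to any predictable deployment. We use this to build two environments that give the algorithm identical feedback and have different stable points. The leading term of the learner's loss cancels when the two regrets are added.

\section{Replay under partial performativity}\label{sec:replay}

Our algorithm works in blocks. In each block it picks a random round $\tau$ of the previous block and runs gradient descent toward $\theta_\tau^\PS$. This requires $F_\tau$ at new points $y$, although $F_\tau$ was observed only at the \emph{anchor} $a=\theta_\tau$. The mixture structure \eqref{eq:model} gives
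\[
F_\tau(y)=F_\tau(a)+F_t(y)-F_t(a)+O(\alpha\|y-a\|)\qquad\text{for every }t.
\]
We estimate $F_t(y)-F_t(a)$ by deploying $y$ and $a$ in consecutive rounds, in random order.

Let $G_t$ be the gradient observed in round $t$. With exact feedback $G_t=F_t(\theta_t)$. More generally, we allow an error $e_t=G_t-F_t(\theta_t)$ whose expected norm, given the past and $\theta_t$, is at most $\nu$. Set
\[
m=\mu-\epsilon\beta_z,\quad M=\beta_\theta+\epsilon\beta_z,\quad
\eta=\frac m{M^2},\quad \gamma=1-\frac{m^2}{2M^2},\quad
q=\gamma^{-1/2},\quad n_i=\lceil q^i\rceil .
\]
A block length $B$ is \emph{admissible} if $B=6\sum_{i=0}^{I-1}n_i$ for some $I\ge1$. Since $q\le\sqrt2$, every interval $[x,6x]$ with $x\ge1$ contains an admissible length. Given $3n$ vectors, $\MM$ splits them uniformly at random into $n$ triples, takes the coordinatewise median of each triple, and averages the medians.

\paragraph{Replay.} The algorithm $\mathcal A_{\mathrm{replay}}$ takes an initial model $\theta_1$ and an admissible $B$, and stops after round $T$.
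\begin{enumerate}
\item Draw $U$ uniformly from $\{B+1,\dots,2B\}$. Block $k\ge0$ consists of rounds $U+kB+1,\dots,U+(k+1)B$. Until the end of block $0$, update $\theta_{t+1}=\Pi_\Theta(\theta_t-\eta G_t)$.
\item At the start of block $k\ge1$, draw $\tau$ uniformly from block $k-1$ and set $a=y_0=\theta_\tau$.
\item Run stages $i=0,\dots,I-1$. Stage $i$ consists of $3n_i$ pairs of consecutive rounds. In pair $j$, deploy $y_i$ and $a$ in an order decided by a fresh fair coin. If $y_i$ is deployed in round $t'$ and $a$ in round $t''$, record $X_j=G_\tau+G_{t'}-G_{t''}$. End the stage with
\[
y_{i+1}=\Pi_\Theta\bigl(y_i-\eta\,\MM(X_1,\dots,X_{3n_i})\bigr).
\]
\end{enumerate}

\begin{theorem}\label{thm:replay}
In every $(\alpha,V)$-environment, replay with an admissible $B\ge\sqrt T$ satisfies
\[
\Reg(\mathcal A_{\mathrm{replay}})=O\Bigl(\|\theta_1-\theta^\circ\|+\alpha^2T+\alpha B+\frac V{\sqrt B}+\nu T\Bigr).
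\]
In particular, for $\nu=0$ and $B\asymp\sqrt T+(V/\alpha)^{2/3}$ the regret is $O(1+\alpha^2T+\alpha\sqrt T+\alpha^{1/3}V^{2/3})$. If all $\theta_t^\PS$ lie in the interior of $\Theta$, the same bounds hold when $V$ only bounds the path length $\sum_{t<T}\Delta_t^\PS$.
\end{theorem}

The proof is in Appendix~\ref{app:replay}. Half of the rounds go to the anchor, which may be a poor model. But the anchor is a uniform sample of the learner's own previous deployments, so its cost telescopes across blocks. The medians protect against drift that is concentrated in a few rounds. The random offset $U$ protects against drift that is aimed at the short early stages.

\begin{remark}
Replay does not need exact feedback. If stochastic gradients have bounded variance, then $n$ samples per deployment give $\nu=O(n^{-1/2})$. This is the same sampling cost per round as in the bound for lazy SGD \cite[Proposition~4.4]{LZ}.
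\end{remark}

\section{Minimax regret under partial performativity}\label{sec:lower}

We now show that no term of the exact-feedback bound can be improved.

\begin{theorem}\label{thm:lower}
Consider the squared-loss problem in dimension $d\ge2$. Let $0<\alpha\le1/2$ and $0\le V\le\alpha T$. For every randomized algorithm $\mathcal A$ there is an $(\alpha,V)$-environment in which
\[
\Reg(\mathcal A)=\Omega\Bigl(1+T^{-\frac8{d-1}}\min\bigl\{V,\ \alpha^2T+\alpha\sqrt T+\alpha^{1/3}V^{2/3}\bigr\}\Bigr).
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. It uses two constructions. In both, the stable point visits a sequence of wells in the risk, each slightly deeper than the last. Future wells are hidden, so the learner cannot earn negative regret by arriving early. In the first construction, the learner must choose between staying in an old well and paying to locate the new one. In the second, the floor of each well oscillates, and the stable points fall in the troughs more often than on the crests. The exogenous drift prevents the learner from locating the troughs before the stable point moves on.

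Combining Theorems~\ref{thm:det}, \ref{thm:replay} and~\ref{thm:lower} with the $O(1+V)$ bound of \cite{LZ} gives the minimax rates.

\begin{corollary}\label{cor:minimax}
Let $0<\alpha\le1/2$, $0\le V\le\alpha T$ and $d\ge2+\log_2T$. For the squared-loss problem, the minimax stability regret over $(\alpha,V)$-environments is $\Theta(1+V)$ for deterministic algorithms and
\[
\Theta\bigl(1+\min\{V,\ \alpha^2T+\alpha\sqrt T+\alpha^{1/3}V^{2/3}\}\bigr)
\]
for randomized algorithms. The upper bounds hold for every problem satisfying (A1)--(A3).
\end{corollary}

All of our hard environments have interior stable points and path length $O(V)$. Hence the same rates hold over environments with interior stable points and path length at most $V$.

\begin{corollary}\label{cor:decay}
Fix $b\in(0,1)$, and consider all environments with $\alpha_t\le t^{-b}$, with no drift budget. For the squared-loss problem with $d\ge2+\log_2T$, the minimax stability regret is $\Theta(T^{1-b})$ for deterministic algorithms. For randomized algorithms it is $\Theta(T^{\max\{1-2b,\,2/3-b,\,0\}})$ if $b\ne2/3$, and $O(\log T)$ if $b=2/3$. The upper bounds hold under (A1)--(A3), and the constants may depend on $b$.
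\end{corollary}

The proof is in Appendix~\ref{app:decay}.

\section{Conclusion}

The path-length bound for retraining is optimal among deterministic algorithms. Randomized deployments can improve it polynomially, and Corollary~\ref{cor:minimax} gives the exact extent of the improvement.

Our guarantees are in expectation, for environments fixed in advance, and the optimal block length uses $\alpha$ and $V$. In a fixed dimension our randomized bounds differ by a factor $T^{8/(d-1)}$, and we have not determined the exact rate there. The hard maps $\D$ are Lipschitz but vary on scales of order $\alpha$ or finer, so maps with bounded curvature may allow smaller regret.

\appendix

\section{Auxiliary lemmas}

\begin{lemma}\label{lem:reg}
Suppose that $\alpha_t\le\alpha$, and let $L=L_\theta+\epsilon L_z$.
\begin{enumerate}
\item[(i)] $F$ and $F_t$ are $M$-Lipschitz. The maps $\theta\mapsto\Pi_\Theta(\theta-\eta F(\theta))$ and $\theta\mapsto\Pi_\Theta(\theta-\eta F_t(\theta))$ are $\gamma$-contractions, with fixed points $\theta^\circ$ and $\theta_t^\PS$.
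\item[(ii)] $\|F_t-F\|\le\alpha\beta_zC$ and $\|F_t-F_{t+1}\|\le\beta_z\Delta_t^\D$ everywhere on $\Theta$.
\item[(iii)] $\PR$ and $\PR_t$ are $L$-Lipschitz, $\PR_t-\PR$ is $2L\alpha$-Lipschitz, and $F_t-F$ is $2M\alpha$-Lipschitz.
\item[(iv)] $\|\theta_t^\PS-\theta^\circ\|=O(\alpha)$ and $\Delta_t^\PS=O(\Delta_t^\D)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Replacing a distribution $P$ by $P'$ changes the expected gradient by at most $\beta_z\W(P,P')$, and the expected loss by at most $L_z\W(P,P')$. This gives (ii). Both $\D$ and $\D_t$ are $\epsilon$-sensitive. Hence $F$ and $F_t$ are $M$-Lipschitz and $m$-strongly monotone, and $\PR$ and $\PR_t$ are $L$-Lipschitz.

The squared Lipschitz constant of each map in (i) is therefore at most $1-2\eta m+\eta^2M^2\le\gamma^2$. Its fixed-point equation is the first-order condition for stability.

For the rest of (iii), write $\PR_t-\PR=\alpha_t(\E_{P_t}[\ell(Z,\cdot)]-\PR)$ and $F_t-F=\alpha_t(\E_{P_t}[\nabla_\theta\ell(Z,\cdot)]-F)$. Finally, two $\gamma$-contractions at uniform distance $r$ have fixed points within $r/(1-\gamma)$ of each other. So (i) and (ii) give (iv).
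\end{proof}

The next lemma bounds the error of $\MM$ in terms of the \emph{average} size of the noise. For a plain average, the root mean square would appear instead.

\begin{lemma}\label{lem:mm}
For a fixed partition into triples,
\begin{equation}\label{eq:mmlip}
\|\MM(X_1,\dots,X_{3n})-\MM(X_1',\dots,X_{3n}')\|\le\frac1n\sum_j\|X_j-X_j'\|.
\end{equation}
Suppose that $X_j=x+\xi_jz_j+b_j$, where $x$ and the $z_j$ are fixed, the $\xi_j$ are independent uniform signs independent of the random partition, and the $b_j$ are arbitrary random vectors. Then
\[
\E\|\MM(X_1,\dots,X_{3n})-x\|\le n^{-3/2}\sum_j\|z_j\|+n^{-1}\sum_j\E\|b_j\|.
\]
\end{lemma}

\begin{proof}
The median of three numbers changes by at most the largest change in its arguments. Squaring and summing over coordinates shows that the coordinatewise median changes by at most $(\sum_{j\le3}\|X_j-X_j'\|^2)^{1/2}$. This proves \eqref{eq:mmlip}.

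By \eqref{eq:mmlip} and translation, we may now assume that $b_j=0$ and $x=0$. At least two of any three numbers are as large as their median in absolute value. So the squared median is at most the sum of the absolute pairwise products. Summing over coordinates and applying Cauchy--Schwarz gives
\[
\|\med(X_1,X_2,X_3)\|^2\le\|z_1\|\|z_2\|+\|z_1\|\|z_3\|+\|z_2\|\|z_3\|.
\]
Given the partition, the $n$ medians are independent. They have mean zero because the median is an odd function. Two given indices share a triple with probability $2/(3n-1)$. Therefore
\[
\E\|\MM(X_1,\dots,X_{3n})\|^2\le\frac1{n^2}\cdot\frac2{3n-1}\sum_{j<j'}\|z_j\|\|z_{j'}\|\le\frac1{n^3}\Bigl(\sum_j\|z_j\|\Bigr)^2.\qedhere
\]
\end{proof}

The last lemma builds environments for the squared-loss problem. In all lower bounds we set $\kappa=\epsilon/4$ and write $x=(x^\parallel,x^\perp)\in\R\times\R^{d-1}$.

\begin{lemma}\label{lem:realize}
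Let $0<\alpha\le1/2$, $R\ge1$ and $0<s\le\alpha/(8R)$. Let $g,h:\R^d\to[-1,1]$ be $2\kappa$-Lipschitz. Let $u_t,w_t\in[-1,1]$, and let $v_t\in\R^{d-1}$ satisfy $\|v_t\|\le R$. There is an $\epsilon$-sensitive environment with $\alpha_t\equiv\alpha$ and the following properties.
\begin{enumerate}
\item[(i)] $\D_t(sx)$ is a function of $(g(x)+u_t,\ h(x)+w_t,\ v_t)$. This function depends only on $\alpha$ and $s$.
\item[(ii)] $\Delta_t^\D\le s\max\{|u_t-u_{t+1}|,|w_t-w_{t+1}|\}+s\|v_t-v_{t+1}\|$.
\item[(iii)] $\theta_t^\PS=sx_t^*$ lies in the interior of $\Theta$, where $x_t^*$ is the unique solution of $x=(g(x)+u_t,v_t)$.
\item[(iv)] Let $\chi_t=\sup_x(g(x)+u_t)^2-(g(x_t^*)+u_t)^2$. Then $\chi_t\le8\|g\|_\infty$, and for $sx\in\Theta$,
\[
\tfrac2s\bigl(\PR_t(sx)-\PR_t(\theta_t^\PS)\bigr)\ge h(x)-h(x_t^*)+s\|x^\perp-v_t\|^2-s\chi_t.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathbf e=(1,0)\in\R\times\R^{d-1}$. For $|p|,|r|\le1/4$, let $Q(p,r)$ put mass $(\frac12+r\pm p)/2$ on $\pm\mathbf e$ and mass $\frac12-r$ on $0$. This distribution is affine in $(p,r)$. It has mean $p\mathbf e$ and second moment $\frac12+r$. Comparing distribution functions gives $\W(Q(p,r),Q(p',r'))=\max\{|p-p'|,|r-r'|\}$. Define
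\[
\D(sx)=Q\Bigl(\frac{sg(x)}{1-\alpha},\frac{sh(x)}{1-\alpha}\Bigr),\qquad
P_t=\frac12Q\Bigl(\frac{2su_t}\alpha,\frac{2sw_t}\alpha\Bigr)+\frac12\delta_{(0,\,2sv_t/\alpha)}.
\]
All parameters are in range, and $\D$ has sensitivity at most $2\kappa/(1-\alpha)\le\epsilon$. Part (i) holds because $Q$ is affine, and part (ii) because $\W$ is convex.

The mean of $\D_t(sx)$ is $s\,\bar z_t(x)$, where $\bar z_t(x)=(g(x)+u_t,v_t)$. It has norm at most $s(2+R)<1$, and it minimizes the expected squared loss. Since $\bar z_t$ is a contraction, this gives (iii).

The second moment of $\D_t(sx)$ is $sh(x)$ plus a term that does not depend on $x$. Up to such a term,
\[
\tfrac2s\PR_t(sx)=h(x)+s\|x-\bar z_t(x)\|^2-s(g(x)+u_t)^2.
\]
The middle term vanishes at $x_t^*$ and is always at least $s\|x^\perp-v_t\|^2$. Factoring the difference of squares gives $\chi_t\le2\|g\|_\infty\cdot4$. This proves (iv).
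\end{proof}

\paragraph{The constant term.} Every algorithm has worst-case regret at least $1/8$, even when $V=0$. Indeed, let $\D(\theta)=P_t=\delta_{\sigma\mathbf e/2}$ for a uniform sign $\sigma$. Every round has nonnegative regret, and the first round has expected regret at least $1/8$.

\section{Proofs for deterministic algorithms}\label{app:det}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
In view of the constant term, it suffices to prove a bound $\Omega(V)$ for $V>0$. We use Lemma~\ref{lem:realize} with $R=1$, $v_t=0$ and $s=\kappa V/(32T)$. The total drift is then at most $2sT\le V$. All functions below depend only on the first coordinate, so we identify $x$ with $x^\parallel$.

Simulate $\mathcal A$ as follows. When it deploys $sx_t$, set $o_t=-1/2$ if $x_t\ge0$ and $o_t=1/2$ otherwise. Return the distribution that corresponds to the triple $(o_t,0,0)$. This determines $(x_t,o_t)_{t\le T}$ in advance. For any $g$ and $h$ bounded by $1/2$, the environment with
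\[
u_t=o_t-g(x_t),\qquad w_t=-h(x_t)
\]
reproduces the simulation, by induction on $t$.

Let $\phi(x)=(\frac12-|x|)_+$, and let $\bar x$ be the projection of $x$ onto $[-\frac12,\frac12]$. We use two choices of $(g,h)$.

\emph{First environment.} Let $g=0$ and $h=\kappa\phi$. Then $x_t^*=o_t$, $h(x_t^*)=0$ and $\chi_t=0$. The regret of round $t$ is at least $\frac s2\kappa\phi(x_t)$.

\emph{Second environment.} Let $g(x)=-\kappa\bar x$ and $h=-\kappa\phi$. Since $o_t\bar x_t\le0$, we have $|u_t|=|o_t+\kappa\bar x_t|\le\frac12$. Hence $x_t^*=u_t/(1+\kappa)$, and
\[
\phi(x_t^*)\ge\frac{\kappa}{2(1+\kappa)}\ge\frac\kappa4 .
\]
Also $s\chi_t\le4s\kappa\le\kappa^2/8$. The regret of round $t$ is at least $\frac s2\bigl(-\kappa\phi(x_t)+\kappa^2/8\bigr)$.

The two total regrets add up to at least $s\kappa^2T/16=\kappa^3V/512$. So one of them is $\Omega(V)$.
\end{proof}

\section{Proofs for replay}\label{app:replay}

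\begin{proof}[Proof of Theorem~\ref{thm:replay}]
Let $d_1=\|\theta_1-\theta^\circ\|$. In Steps 1--3, all expectations are conditional on $U$.

\paragraph{Step 1: the iterates stay near $\theta^\circ$.}
Let $\zeta=\alpha\beta_zC+\nu$. By Lemma~\ref{lem:reg}(ii), $\E\|G_t-F(\theta_t)\|\le\zeta$ for each $t$. For a pair in stage $i$,
\[
X_j-F(y_i)=\bigl(G_\tau-F(\theta_\tau)\bigr)+\bigl(G_{t'}-F(\theta_{t'})\bigr)-\bigl(G_{t''}-F(\theta_{t''})\bigr).
\]
The index $\tau$ is drawn independently of the past, and the set $\{t',t''\}$ is fixed. So $\E\|X_j-F(y_i)\|\le3\zeta$. By \eqref{eq:mmlip}, the estimate $\MM$ is within $9\zeta$ of $F(y_i)$ in expectation. Thus every update $y\mapsto y^+$ of the algorithm, including the initial gradient steps, satisfies
\[
\E\|y^+-\theta^\circ\|\le\gamma\,\E\|y-\theta^\circ\|+9\eta\zeta.
\]
Each anchor is an independently chosen deployment from a round after $B$. Each deployment in a block $k\ge1$ is $a$ or $y_i$ according to an independent coin. Induction therefore gives
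\begin{equation}\label{eq:local}
\E\|\theta_t-\theta^\circ\|\le\frac{9\eta\zeta}{1-\gamma}+\gamma^{\min\{t-1,B\}}d_1 ,
\end{equation}
and the same bound, with exponent $B$, for every $a$ and $y_i$. Put $\rho=\alpha+\nu+\gamma^Bd_1$. Then all anchors, all $y_i$, all deployments after round $B$ and all stable points have expected distance $O(\rho)$ from $\theta^\circ$.

\paragraph{Step 2: each block finds $\theta_\tau^\PS$.}
Fix a complete block $k\ge1$. Suppose that pair $j$ of stage $i$ occupies rounds $t$ and $t+1$. Let $\xi_j=1$ if $y_i$ is deployed first, and $\xi_j=-1$ otherwise. With $\bar F=(F_t+F_{t+1})/2$, we have $X_j=F_\tau(y_i)+\xi_jz_j+b_j$, where
\begin{align*}
z_j&=\tfrac12\bigl[(F_t-F_{t+1})(y_i)+(F_t-F_{t+1})(a)\bigr],\\
b_j&=(\bar F-F_\tau)(y_i)-(\bar F-F_\tau)(a)+e_\tau+e_{t'}-e_{t''}.
\end{align*}
The environment is fixed in advance, so $F_\tau(y_i)$ and all the $z_j$ are determined at the start of the stage. By Lemma~\ref{lem:reg}, $\|z_j\|\le\beta_z\Delta_t^\D$ and $\bar F-F_\tau$ is $4M\alpha$-Lipschitz. Step 1 then gives $\E\|b_j\|=O(\alpha\rho+\nu)$.

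Let $V_{k,i}$ be the sum of $\Delta_t^\D$ over the first rounds $t$ of the pairs in this stage. Let $\varepsilon_i=\E\|y_i-\theta_\tau^\PS\|$. Apply Lemma~\ref{lem:mm} conditionally on the history before the stage, and then Lemma~\ref{lem:reg}(i) for $F_\tau$. This gives
\[
\varepsilon_{i+1}\le\gamma\varepsilon_i+O\bigl(\alpha\rho+\nu+V_{k,i}\,n_i^{-3/2}\bigr),\qquad \varepsilon_0=O(\rho).
\]
Multiply by $q^{i+1}$ and sum over $i$. Since $q\gamma=\sqrt\gamma<1$ and $q^i\le n_i\le2q^i$, we obtain
\begin{equation}\label{eq:block}
E_k:=\sum_{i<I}n_i\varepsilon_i=O\Bigl(\rho+(\alpha\rho+\nu)B+\sum_{i<I}\frac{V_{k,i}}{\sqrt{n_i}}\Bigr).
\end{equation}

\paragraph{Step 3: the blocks telescope.}
Let $1,\dots,K$ be the complete blocks after block $0$. There are at most $\min\{4B,T\}$ other rounds. By Step 1 they contribute $O(d_1+\rho\min\{B,T\})$ to the regret. If $K\ge1$, define for $0\le k\le K$
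\[
Y_k=\sum_{t\in\text{block }k}\bigl(\E[\PR(\theta_t)]-\PR(\theta^\circ)\bigr),\qquad
S_k=\sum_{t\in\text{block }k}\bigl(\PR(\theta_t^\PS)-\PR(\theta^\circ)\bigr).
\]
Both are $O(\rho B)$ in absolute value, and $B\le T$ in this case.

Block $k\ge1$ deploys the anchor $\theta_\tau$ exactly $B/2$ times. Since $\tau$ is uniform on block $k-1$, these rounds contribute exactly $Y_{k-1}/2$ to $Y_k$. The block deploys each $y_i$ exactly $3n_i$ times, and $\E[\PR(y_i)]\le\E[\PR(\theta_\tau^\PS)]+L\varepsilon_i$. Hence
\[
Y_k\le\tfrac12Y_{k-1}+\tfrac12S_{k-1}+3LE_k.
\]
Doubling and summing over $k$ gives
\[
\sum_{k=1}^K(Y_k-S_k)\le(Y_0-Y_K)+(S_0-S_K)+6L\sum_{k=1}^KE_k.
\]
By Lemma~\ref{lem:reg}(iii), replacing $\PR$ by $\PR_t$ changes the regret of a round in these blocks by at most $2L\alpha\,\E\|\theta_t-\theta_t^\PS\|=O(\alpha\rho)$. Also $K\le T/B\le\min\{B,T\}$. Together with \eqref{eq:block}, the regret given $U$ is
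\begin{equation}\label{eq:givenU}
O\Bigl(d_1+\rho\min\{B,T\}+(\alpha\rho+\nu)T+\sum_{k,i}\frac{V_{k,i}}{\sqrt{n_i}}\Bigr).
\end{equation}

\paragraph{Step 4: averaging over the offset.}
Extend the pattern of stages $B$-periodically to all rounds, and let $i(t)$ be the stage of round $t$. The last sum in \eqref{eq:givenU} is at most $\sum_{t<T}\Delta_t^\D n_{i(t)}^{-1/2}$. The offset $U$ is uniform modulo $B$, and the $n_i$ grow geometrically. Therefore
\[
\E\bigl[n_{i(t)}^{-1/2}\bigr]=\frac6B\sum_{i<I}\sqrt{n_i}=O(B^{-1/2}),
\]
and the last sum has expectation $O(V/\sqrt B)$. Finally, $\gamma^BT\le\gamma^BB^2=O(1)$. Substituting the value of $\rho$ into \eqref{eq:givenU} proves the bound.

\paragraph{Interior stable points.}
In this case $F_t(\theta_t^\PS)=0$ for all $t$, so $\|(F_t-F_{t+1})(\theta_t^\PS)\|\le M\Delta_t^\PS$. Since $F_t-F_{t+1}$ is $4M\alpha$-Lipschitz, $\E\|z_j\|\le M\Delta_t^\PS+O(\alpha\rho)$. The extra $O(\alpha\rho)$ is absorbed in the recursion of Step 2. The proof then applies with $\Delta_t^\PS$ in place of $\Delta_t^\D$.
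\end{proof}

\section{Proofs for the minimax regret}\label{app:lower}

Fix a randomized algorithm, and set
\[
N=\frac V\alpha\le T,\qquad R=2T^{4/(d-1)},\qquad s=\frac{\kappa\alpha}{64R}.
\]
In view of the constant term, we may assume that $N\ge1$ and that $T$ exceeds a large constant depending on $\epsilon$. We construct random environments, all of whose realizations are $(\alpha,V)$-environments, and bound the average regret from below.

\subsection{Hiding the future wells}

By a volume comparison, a maximal $2$-separated subset of the ball of radius $R$ in $\R^{d-1}$ has at least $(R/2)^{d-1}=T^4$ points. The open cylinders $\Cyl(c)=\{x:\|x^\perp-c\|<1\}$ around these points are disjoint.

Split the rounds into $K\le T$ consecutive phases, and reserve a separate set of $T^3$ points for each phase. For phase $k$, draw $c_k$ uniformly from its set and draw a uniform sign $\sigma_k$. Put $v_t=c_k$ throughout phase $k$. All the $c_k,\sigma_k,u_t,w_t$ will be independent. We apply Lemma~\ref{lem:realize} with
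\[
g=\sum_kg_k,\qquad h=\sum_kh_k,
\]
where $g_k$ and $h_k$ are determined by $(k,c_k,\sigma_k)$, vanish outside $\Cyl(c_k)$, are $2\kappa$-Lipschitz, and are bounded by $1$. The sums are also $2\kappa$-Lipschitz, because a segment joining two different cylinders contains a point where all summands vanish.

In the \emph{shadow run} of the algorithm, the feedback in phase $k$ is computed from $g_{\le k}=\sum_{j\le k}g_j$ and $h_{\le k}=\sum_{j\le k}h_j$ instead of $g$ and $h$. Let $s\tilde x_t$ be its deployments. For $t$ in phase $k$, put
\[
r_t=h_{\le k}(\tilde x_t)-h(x_t^*)+s\,\mathbf 1\{\tilde x_t\notin\Cyl(c_k)\}-s\chi_t .
\]

\begin{lemma}\label{lem:shadow}
The average regret of the true run is at least $\frac s2\bigl(\sum_t\E[r_t]-3/T\bigr)$.
\end{lemma}

\begin{proof}
Use the same randomness in both runs. For $t$ in phase $k$, the point $\tilde x_t$ is independent of $(c_j)_{j>k}$, and it lies in the cylinder of at most one reserved point. So it lies in $\bigcup_{j>k}\Cyl(c_j)$ with probability at most $T^{-3}$. With probability at least $1-T^{-2}$, this never happens. In that case the two runs coincide, and $h(\tilde x_t)=h_{\le k}(\tilde x_t)$. Lemma~\ref{lem:realize}(iv) then shows that the regret of round $t$ is at least $\frac s2r_t$. On the remaining event, the same lemma and $|h|,|h_{\le k}|\le1$ give the bound $\frac s2(r_t-3)$.
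\end{proof}

\subsection{The cost of moving}

\begin{lemma}\label{lem:move}
Some $(\alpha,V)$-environment forces regret $\Omega\bigl(R^{-2}\min\{V,\ \alpha\sqrt T+\alpha^2T\}\bigr)$.
\end{lemma}

\begin{proof}
Take $K=\lfloor\min\{N,\max\{\sqrt T,sT\}\}\rfloor$ phases, each of length at least $\lfloor T/K\rfloor\ge T/(2K)$. Let $u_t=w_t=0$. The total drift is at most $2sRK\le V$. With $p_k=(\sigma_k\kappa,c_k)$ and $\varrho_k=\frac\kappa2(1+\frac kK)$, define
\[
g_k(x)=\sigma_k\kappa\,(1-\|x^\perp-c_k\|)_+,\qquad
h_k(x)=-\kappa\,(\varrho_k-\|x-p_k\|)_+ .
\]
In phase $k$ we have $x_t^*=p_k$. Since $|g(p_k)|=\|g\|_\infty$, we have $\chi_t=0$. Also $h(x_t^*)=-\kappa\varrho_k=\min h_{\le k}$. So $r_t\ge0$ in every round.

Suppose that the shadow run does not enter $\Cyl(c_k)$ during phase $k$. Then $h_{\le k}(\tilde x_t)\ge-\kappa\varrho_{k-1}$, so $r_t\ge\frac{\kappa^2}{2K}+s$ throughout the phase.

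Otherwise, consider its first deployment in $\Cyl(c_k)$ during the phase. No earlier feedback depends on $\sigma_k$. So $\sigma_k$ is still uniform given $c_k$, the history and this deployment. The two possible open balls on which $h_k<0$ are disjoint, since $\varrho_k\le\kappa$. Hence with conditional probability at least $1/2$ we have $h_{\le k}(\tilde x_t)=0$, and then $r_t\ge\kappa^2/2$.

Combining the two cases and summing over the phases,
\[
\sum_t\E[r_t]\ge K\min\Bigl\{\frac{\kappa^2}4,\ \frac T{2K}\Bigl(\frac{\kappa^2}{2K}+s\Bigr)\Bigr\}
\ge\frac{\kappa^2}4\min\Bigl\{K,\ \frac TK+sT\Bigr\}=\frac{\kappa^2K}4 .
\]
The last equality holds because $K\le\sqrt T$ or $K\le sT$. Lemma~\ref{lem:shadow} gives regret $\Omega(sK)$, which implies the claim.
\end{proof}

\subsection{The cost of confounding}

\begin{lemma}\label{lem:confound}
If $N\ge T^{3/4}$, some $(\alpha,V)$-environment forces regret $\Omega(R^{-1}\alpha^{1/3}V^{2/3})$.
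\end{lemma}

\begin{proof}
Set
\[
A=\frac NT,\qquad H=\lceil N^{2/3}\rceil,\qquad K=\lceil T/H\rceil,\qquad
J=\lceil3\sqrt H\rceil,\qquad\lambda=\frac A{2\pi J}.
\]
Use $K$ phases of length at most $H$. Let all $u_t$ and $w_t$ be independent, with density $f(u)=A^{-1}\cos^2(\frac{\pi u}{2A})$ on $[-A,A]$. Define
\begin{align*}
g_k(x)&=\kappa\sigma_k\sin(x^\parallel/\lambda)\,\bigl(\lambda-\|x^\perp-c_k\|\bigr)_+,\\
h_k(x)&=-\kappa\bigl(\lambda k-\lambda\sigma_k\cos(x^\parallel/\lambda)-\|x^\perp-c_k\|\bigr)_+ .
\end{align*}
Both are $\kappa$-Lipschitz in $x^\parallel$ and in $x^\perp$ separately, and hence $2\kappa$-Lipschitz. Since $H\le T$,
\[
(K+1)\lambda\le\frac{3T}H\cdot\frac A{6\pi\sqrt H}=\frac N{2\pi H^{3/2}}<1.
\]
So they are bounded by $1$ and vanish outside $\Cyl(c_k)$. Also $K\le2T/H\le2\sqrt T\le2N$. The total drift is therefore at most $s(2AT+2RK)\le6sRN\le V$.

Fix a round $t$ in phase $k$.

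\paragraph{The stable point.}
We have $x_t^*=(\lambda\psi,c_k)$, where $\psi$ solves $\psi-\kappa\sigma_k\sin\psi=u_t/\lambda$. For $u\in[0,A]$ we have $f(u)+f(u-A)=1/A$, so $u_t$ is uniform modulo $A$. Since $A/\lambda=2\pi J$, the variable $u_t/\lambda$ is uniform modulo $2\pi$. The map $\psi\mapsto\psi-\kappa\sigma_k\sin\psi$ is an increasing bijection that commutes with shifts by $2\pi$. Thus, given $\sigma_k$, the density of $\psi$ modulo $2\pi$ is $(1-\kappa\sigma_k\cos\psi)/(2\pi)$. It follows that $\E[\sigma_k\cos\psi]=-\kappa/2$, and
\begin{equation}\label{eq:comp}
\E[h(x_t^*)]=-\kappa\lambda k-\tfrac12\kappa^2\lambda .
\end{equation}

\paragraph{The feedback.}
Condition on the algorithm's randomness, on all centers, on all signs except $\sigma_k$, and on the variables $u,w$ of earlier phases. Let $\mathbb P_\pm$ be the law of the shadow feedback in phase $k$ when $\sigma_k=\pm1$. This feedback consists of at most $2H$ scalars. Given the preceding ones, each scalar has a translate of $f$ as its density. The translates under the two signs differ by a shift $\delta$ with $|\delta|\le2\kappa\lambda$.

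The function $\sqrt f$ is absolutely continuous on $\R$, and $\|(\sqrt f)'\|_2=\pi/(2A)$. So the Hellinger affinity of the two translates is
\[
1-\tfrac12\bigl\|\sqrt{f(\cdot-\delta)}-\sqrt f\bigr\|_2^2\ge1-\frac{\pi^2\delta^2}{8A^2}\ge1-\frac{\kappa^2}{8J^2}.
\]
Integrating out the scalars from last to first, the affinity of $\mathbb P_+$ and $\mathbb P_-$ satisfies
\[
\mathrm{Aff}\ge\Bigl(1-\frac{\kappa^2}{8J^2}\Bigr)^{2H}\ge1-\frac{\kappa^2}{36}.
\]
Le Cam's inequality $\mathrm{TV}^2\le2(1-\mathrm{Aff})$ \cite[Lemma~2.3]{tsybakov} gives $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le\kappa/4$.

\paragraph{The learner.}
Under the same conditioning, $\tilde x_t$ is a function of the phase-$k$ feedback. Write $h_{\le k}=h^{(0)}+\sigma_kh^{(1)}$, where $h^{(0)}$ and $h^{(1)}$ do not depend on $\sigma_k$. Then $|h^{(1)}|\le\kappa\lambda$.

We also have $h^{(0)}\ge-\kappa\lambda k$ everywhere. Outside $\Cyl(c_k)$, this holds because $h_j\ge-\kappa\lambda(j+1)$ for $j<k$. Inside $\Cyl(c_k)$, average the bound $h_k(x)\ge-\kappa\lambda(k-\sigma_k\cos(x^\parallel/\lambda))$ over the two signs. Therefore
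\begin{equation}\label{eq:learner}
\E[h_{\le k}(\tilde x_t)]\ge-\kappa\lambda k+\tfrac12\bigl(\E_+[h^{(1)}(\tilde x_t)]-\E_-[h^{(1)}(\tilde x_t)]\bigr)\ge-\kappa\lambda k-\tfrac14\kappa^2\lambda .
\end{equation}
The final bound also holds after removing the conditioning.

\paragraph{Conclusion.}
We have $s\chi_t\le8s\kappa\lambda\le\kappa^2\lambda/8$. With \eqref{eq:comp} and \eqref{eq:learner}, this gives $\E[r_t]\ge\kappa^2\lambda/8$ in every round. Since $T\lambda=N/(2\pi J)=\Omega(N^{2/3})$, Lemma~\ref{lem:shadow} gives regret $\Omega(sN^{2/3})=\Omega(R^{-1}\alpha^{1/3}V^{2/3})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

If $N<T^{3/4}$, then $\alpha^{1/3}V^{2/3}=\alpha N^{2/3}\le\alpha\sqrt T$, and Lemma~\ref{lem:move} suffices. Otherwise, take the larger of the bounds in Lemmas~\ref{lem:move} and~\ref{lem:confound}, and use $\min\{V,x+y\}\le\min\{V,x\}+y$ for $y\ge0$. Since $R^{-2}=\frac14T^{-8/(d-1)}$, the theorem follows after including the constant term. \qed

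\subsection{Proof of Corollary~\ref{cor:decay}}\label{app:decay}

For the lower bounds, apply Theorems~\ref{thm:det} and~\ref{thm:lower} with $\alpha=T^{-b}/2$ and $V=\alpha T$. Their environments satisfy $\alpha_t\le t^{-b}$ for all $t\le T$. The deterministic upper bound is that of \cite{LZ}, since $\Delta_t^\D\le2Ct^{-b}$.

For the randomized upper bound, restart replay on each epoch $[2^j,2^{j+1})$. Start from the last model deployed in the previous epoch, and use an admissible block length $B_j\in[2^{2j/3},\,6\cdot2^{2j/3}]$. Epoch $j$ is an $(\alpha,V)$-environment with $\alpha=2^{-jb}$ and $V=2C\alpha2^j$.

By \eqref{eq:local}, a complete epoch $j$ ends at expected distance $O(2^{-jb}+\gamma^{\min\{2^j-1,\,B_j\}})$ from $\theta^\circ$. These distances are summable over $j$, so the initialization terms of Theorem~\ref{thm:replay} contribute $O(1)$ in total. The remaining terms give
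\[
\Reg=O\Bigl(1+\sum_{j\le\log_2T}2^{j\max\{1-2b,\ 2/3-b\}}\Bigr).
\]
The exponent is positive for $b<2/3$, zero for $b=2/3$, and negative for $b>2/3$. This gives the stated bounds. \qed

\end{document}
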